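# How soon can more data hurt? A random clock for gradient flow in linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the renormalized frequency in the two-point deterministic equivalent for gradient flow is the Laplace exponent of a random clock, the idle time of a queue built from the data spectrum. We use this to bound how early in training sample-wise double descent can appear. For every spectrum, teacher and noise level, the asymptotic test loss at time $t$ decreases with the dataset size $P$ whenever $t\le u_*P/\operatorname{Tr}\Sigma$, where $u_*=1.2564\ldots$ solves $e^u=1+2u$. This constant is optimal. The loss also decreases whenever $t<1/(4\kappa_*)$, where $\kappa_*$ is the implicit ridge of the interpolating solution. In particular, it decreases at all times when there are at least as many samples as parameters. Both results cover linear random feature models. Neither survives at any positive SGD temperature.

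## I. Introduction

A larger training set usually gives a better predictor. Linear regression trained to convergence is a well-known exception: its test loss can grow with the number of samples as the interpolation threshold is approached [1–3]. This sample-wise double descent is absent at the start of training, so it must appear at some intermediate time.

For static estimators, optimally tuned ridge regularization is known to restore monotonicity [4–6]. For gradient flow, the asymptotic test loss has been computed by several methods [1, 7–10], and Cheng [11] has given dimension-free error bounds. Closest to our question, Bodin and Macris [8, 9] evaluated their exact solutions numerically to follow the descent peaks as they develop in time. We know of no theorem that says how long training must run before a peak can form.

Our starting point is the two-point deterministic equivalence of Atanasov, Bordelon, Zavatone-Veth, Paquette and Pehlevan [12]. In their formulas, a finite dataset multiplies each frequency by an $S$-transform, which they interpret as a response function. Inequalities at a fixed time are hard to read off from such a frequency representation. We therefore ask what this renormalization does to time itself, and we use the answer to locate the onset of double descent.

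The paper is organized as follows.

- In Section II, we recall the asymptotic test loss of [12]. All of our theorems are exact statements about this function.
- In Section III, we express it through infinite-data gradient flow run on two independent random clocks.
- In Section IV, we derive closed equations for the dependence of the clock on $P$.
- In Section V, we prove that more data helps whenever $t<1/(4\kappa_*)$ (Theorem 1).
- In Section VI, we prove that more data helps whenever $t\le u_*P/\operatorname{Tr}\Sigma$, and that $u_*$ cannot be increased (Theorem 2).
- In Section VII, we extend both results to random features and show that SGD noise destroys them (Theorem 3).

## II. Setup

We draw $P$ samples $x_\mu\sim\mathcal N(0,\Sigma)$ with labels $y_\mu=\bar w\cdot x_\mu+\epsilon_\mu$, where $\epsilon_\mu\sim\mathcal N(0,\sigma^2)$. The weights follow gradient flow,
$$\frac{dw}{dt}=\frac1PX^\top(y-Xw),\qquad w(0)=0 .$$
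Let $a_1,\dots,a_D$ be the nonzero eigenvalues of $\Sigma$, and let $p_i=a_i\bar w_i^2$ be the power of the teacher in mode $i$. As in [12], label noise is an extra mode with $a_0=0$ and $p_0=\sigma^2$. We assume that some $p_i$ is positive. Sums without limits run over $1\le i\le D$.

### A. The Renormalized Ridge

We use the Laplace variable $\lambda$ in place of the frequency $i\omega$ of [12]. For $\lambda>0$, let $\kappa=\kappa(\lambda)$ be the unique positive solution of
$$\lambda=\kappa-\frac1P\sum_i\frac{\kappa a_i}{\kappa+a_i}.\tag{2.1}$$
The $S$-transform is $S=\kappa/\lambda$. Two rates will set the time scales:
$$b=\frac{\operatorname{Tr}\Sigma}{P},\qquad \kappa_*=\lim_{\lambda\downarrow0}\kappa(\lambda).$$
We call $\kappa_*$ the **implicit ridge**. It vanishes if and only if $P\ge D$, and in all cases
$$\sum_i\frac{a_i}{a_i+\kappa_*}=\min(P,D),\qquad \frac1P\sum_i\frac{a_i^2}{a_i+\kappa_*}=b-\kappa_* .\tag{2.2}$$

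We use two classical facts.

1. There is a probability measure $\mu$ on $[0,\infty)$ with $1/\kappa(\lambda)=\int(x+\lambda)^{-1}\mu(dx)$ [13]. Hence $\kappa$ extends analytically to $\mathbb C\setminus(-\infty,0]$, satisfies (2.1) there, and maps the upper half-plane into itself.
2. A nonnegative function on $(0,\infty)$ that extends analytically to this cut plane and preserves the upper half-plane is a complete Bernstein function [14, Theorem 6.2]. Its Lévy measure has a completely monotone density. Its quotient by $\lambda$, if it vanishes at infinity, is the Laplace transform of a completely monotone function.

A function is completely monotone if it is a positive mixture of the exponentials $e^{-xt}$ with $x\ge0$.

### B. The Test Loss

Write $\kappa_j=\kappa(\lambda_j)$ and $S_j=\kappa_j/\lambda_j$ for $j=1,2$. The two-point equivalent of [12, Section V] is
$$\iint e^{-\lambda_1t_1-\lambda_2t_2}R(t_1,t_2)\,dt_1dt_2=\frac{S_1S_2}{1-\gamma}\sum_{i=0}^D\frac{p_i}{(\kappa_1+a_i)(\kappa_2+a_i)},\tag{2.3}$$
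where
$$\gamma=\frac1P\sum_i\frac{a_i^2}{(\kappa_1+a_i)(\kappa_2+a_i)} .$$
The test loss is $R_P(t)=R(t,t)$.

We take (2.3) as the definition of $R_P(t)$ for every real $P>0$. It is the proportional limit of the expected test loss: each mode is replaced by $m$ copies that share its power, $\lfloor mP\rfloor$ samples are drawn, and $m\to\infty$ [9, 12]. A strict inequality between two values of $R_P(t)$ therefore also holds for all sufficiently large finite systems. Our proofs use only (2.1) and (2.3).

## III. The Renormalized Frequency as a Random Clock

### A. The Queue

Consider a single server that starts with no work. Mode $i$ sends customers as a Poisson process of rate $a_i/P$, and each of them needs an exponential service time of mean $1/a_i$. The total arrival rate is $b$, and the service time has density
$$f(u)=\frac{\sum_ia_i^2e^{-a_iu}}{\sum_ia_i}.$$
This density is decreasing and does not depend on $P$. The load of the queue is $D/P$, so the queue is critical at the interpolation threshold.

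Let $\tau_t$ be the total time in $[0,t]$ during which the server is idle. We call $\tau_t$ the **clock**. Let $\Pi$ be $b$ times the law of a busy period, a measure on $(0,\infty]$. We write $\Pi(u)$ for its density on $(0,\infty)$ and $\bar\Pi(u)=\Pi((u,\infty])$ for its tail.

Hats denote Laplace transforms. By the formulas of Takács [15], the transform $\beta(\lambda)$ of the busy period satisfies $\beta=\hat f(\lambda+b-b\beta)$, and
$$\Pi(u)=e^{-bu}\sum_{n\ge1}\frac{b^nu^{n-1}}{n!}f^{*n}(u),\tag{3.1}$$
where $f^{*n}$ is the $n$-fold convolution.

Equation (2.1) reads $\lambda=\kappa-b+b\hat f(\kappa)$. Its positive solution is therefore $\lambda+b-b\beta$, that is,
$$\kappa(\lambda)=\lambda+\int_{(0,\infty]}(1-e^{-\lambda u})\,\Pi(du).\tag{3.2}$$
It follows that $\Pi(\{\infty\})=\kappa_*$ and $\kappa_*\le\bar\Pi\le b$. By Facts 1 and 2, $\Pi(u)$ is completely monotone, and in particular nonincreasing.

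A link between free convolution semigroups and first passage times was found earlier by Kuznetsov [16], and (3.2) is of that kind. What we need is its consequence for the two-point function.

### B. The Two-Point Equivalent in the Time Domain

Let $T_z$ be the time at which the clock passes $z$. It equals $z$ plus the lengths of a Poisson$(bz)$ number of independent busy periods, so $\mathbb E e^{-\lambda T_z}=e^{-z\kappa}$.

Define $r_a(t)=\mathbb E e^{-a\tau_t}$. For $a>0$, let $Z$ be an independent exponential variable of rate $a$. Then $r_a(t)=\mathbb P(T_Z>t)$, and so
$$\hat r_a(\lambda)=\frac1\lambda\Big(1-\frac{a}{\kappa+a}\Big)=\frac{S}{\kappa+a}.\tag{3.3}$$
This also holds for $r_0=1$. Fact 2, applied to $\kappa/(\kappa+a)$, shows that $r_a$ is completely monotone.

Subtracting (2.1) at $\lambda_1$ and at $\lambda_2$, and then using (3.2), gives
$$\frac1{1-\gamma}=\frac{\kappa_1-\kappa_2}{\lambda_1-\lambda_2}=1+\iint e^{-\lambda_1s-\lambda_2s'}\,\Pi(s+s')\,ds\,ds' .$$
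We can now invert (2.3):
$$\boxed{\;\begin{aligned}R_P(t)&=\sum_{i=0}^Dp_i\big[r_{a_i}(t)^2+V_{a_i}(t)\big],\\ V_a(t)&=\int_0^t\!\!\int_0^t\Pi(s+s')\,r_a(t-s)\,r_a(t-s')\,ds\,ds' .\end{aligned}\;}\tag{3.4}$$
We call $r_a^2$ the **bias** and $V_a$ the **variance** of a mode. The variance is positive for $t>0$.

If $R_\infty(t)=\sum_{i\ge0}p_ie^{-2a_it}$ is the loss with infinite data, the total bias is $\mathbb E R_\infty\big((\tau_t+\tau_t')/2\big)$ for two independent clocks. When $P<D$, the server eventually stays busy forever, and the clock stops at an exponential value of rate $\kappa_*$. Averaging $e^{-a\tau_\infty}$ then gives the ridge factor $\kappa_*/(\kappa_*+a)$.

## IV. Dependence on the Dataset Size

A dot will denote
$$-P\,\partial_P=b\,\partial_b$$
at fixed spectrum. Thus more data helps when $\dot R_P(t)>0$.

### A. Flow Equations

Conditioning on the number of arrivals writes $r_a(u)$ as $e^{-bu}$ times a power series in $b$ whose $n$th coefficient lies in $[0,u^n/n!]$. The series (3.1) has the same form, since $f^{*n}\le f(0)$. Both are smooth in $b$, and we may differentiate their Laplace transforms under the integral.

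Implicit differentiation of (2.1) gives the Burgers equation familiar from free probability,
$$\dot\kappa=(\kappa-\lambda)\,\partial_\lambda\kappa .$$
The transform of the density $\Pi(u)$ is
$$\varphi(\lambda)=\lambda+b-\kappa=\frac1P\sum_i\frac{a_i^2}{\kappa+a_i}.$$
It therefore obeys
$$\dot\varphi=\varphi+(b-\varphi)\,\partial_\lambda\varphi .\tag{4.1}$$
In the time domain this says
$$\dot\Pi(u)=(1-bu)\Pi(u)+\int_0^u(u-z)\,\Pi(u-z)\,\Pi(z)\,dz .\tag{4.2}$$

By (3.3), the transform of $\dot r_a$ is the product of $(\kappa-\lambda)/\lambda$ and $a\,\partial_\lambda\kappa/(\kappa+a)^2$. These are the transforms of $\bar\Pi(t)$ and $-t\,r_a'(t)$. Hence
$$\dot r_a(t)=-\int_0^t\bar\Pi(t-z)\,z\,r_a'(z)\,dz\;\ge0 .\tag{4.3}$$
More data therefore never increases the bias of any mode. Only the variance can produce double descent.

### B. An Averaging Inequality

Replacing each $a_i$ by $ta_i$, at fixed $p_i$, multiplies $b$ and $\kappa_*$ by $t$ and reduces the problem to $t=1$. We do this in the proofs of Theorems 1 and 2.

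Fix a mode and put $\psi(s)=r_a(1-s)$. Complete monotonicity gives
$$\psi(s)=\sum_{m\ge0}\psi_ms^m,\qquad\psi_m\ge0 .\tag{4.4}$$
Since $\tau_t\le t$, we have $\psi'(1)\le a$, so this series converges in $C^1[0,1]$.

For a bounded function $g\ge0$, define the linear operators
$$M_g\psi(s)=\int_s^1g(z-s)(1-z)\psi'(z)\,dz,\qquad L_g\psi(s)=\psi(s)\int_0^sg\;-\;M_g\psi(s).$$
Equation (4.3) says that $\dot\psi=M_{\bar\Pi}\psi$. With double integrals taken over $[0,1]^2$, we get
$$\dot V_a=\iint\Big[\dot\Pi(s+s')\,\psi(s)+2\,\Pi(s+s')\,M_{\bar\Pi}\psi(s)\Big]\psi(s')\,ds\,ds' .\tag{4.5}$$
The first term may be negative. The next lemma measures how much of it the second term cancels.

**Lemma.** *Let $0\le g\le\bar g$, and let $\pi\ge0$ be nonincreasing on $[0,1]$. For every integer $m\ge0$,*
$$\int_0^1\pi(s)\,L_g[s^m](s)\,ds\le\frac{\bar g}{m+2}\int_0^1\pi(s)\,s^m\,ds .$$

*Proof.* It suffices to take $\pi=\mathbf 1_{[0,v]}$. Write $\phi(s)=s^m$. We discard the nonnegative contribution of $z>v$ to $M_g\phi$, exchange the order of integration, and integrate by parts:
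$$\begin{aligned}\int_0^vL_g\phi&\le\int_0^v\Big(\int_0^sg\Big)\big[\phi(s)-(1-s)\phi'(s)\big]ds\\&=\int_0^vg(s)\big[(1-s)\phi(s)-(1-v)\phi(v)\big]ds .\end{aligned}$$
The last bracket is at most $(v-s)\phi(s)$, because $\phi$ is nondecreasing. The integral is therefore at most
$$\frac{\bar g\,v^{m+2}}{(m+1)(m+2)}\le\frac{\bar g}{m+2}\int_0^v\phi .\qquad\square$$

## V. Application I: The Implicit Ridge Delays Double Descent

### A. The Busy Period Kernel

We first prove that, for every spectrum, every $P$ and every $u>0$,
$$\dot\Pi(u)\ge\Big(\frac14-\kappa_*u\Big)\Pi(u).\tag{5.1}$$
Let $H(u)$ be the left side minus the right side. By (4.1),
$$\hat H=\tfrac34\varphi+(b-\kappa_*-\varphi)\,\partial_\lambda\varphi .$$
Since $\partial_\lambda\kappa=1-\partial_\lambda\varphi$, this is the $\lambda$-derivative of
$$\Xi(\lambda)=\frac{3}{4P}\sum_ia_i^2\log(\kappa+a_i)+(b-\kappa_*)\varphi-\frac{\varphi^2}{8}.$$

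The function $\Xi$ is analytic off $(-\infty,0]$ and real on $(0,\infty)$. Suppose that $\operatorname{Im}\Xi\ge0$ in the upper half-plane. Since $\hat H$ vanishes at infinity, the Nevanlinna representation of $\Xi$ gives $\hat H(\lambda)=\int(\lambda+x)^{-2}\nu(dx)$ for a positive measure $\nu$ on $[0,\infty)$. Then $H(u)=u\int e^{-ux}\nu(dx)\ge0$, as required.

It remains to check the sign of $\operatorname{Im}\Xi$. Fix $\lambda$ with $\operatorname{Im}\lambda>0$, and set
$$\eta=\operatorname{Im}\kappa>0,\qquad\theta_a=\arg(\kappa+a)\in(0,\pi),\qquad\ell_a=\frac{a}{a+\kappa_*},\qquad\gamma=\frac1P\sum_i\frac{a_i^2}{|\kappa+a_i|^2}.$$
We have $\operatorname{Im}\varphi=-\gamma\eta$. Hence $\operatorname{Im}\lambda=(1-\gamma)\eta$, and so $0<\gamma<1$. Using (2.2) and $\eta\operatorname{Re}(\kappa+a)^{-1}=\sin\theta_a\cos\theta_a$, we find
$$\operatorname{Im}\Xi=\frac1P\sum_i\Big[a_i^2G(\theta_{a_i})-\gamma\eta\,a_i\ell_{a_i}\Big],\qquad G(\theta)=\frac34\theta+\frac\gamma4\sin\theta\cos\theta .$$

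The function $G$ is increasing. Moreover, $\frac34\theta+\frac14\sin\theta\cos\theta-\sin\theta$ vanishes at zero and has derivative $\frac12(1-\cos\theta)^2\ge0$. Together with $\theta\ge\sin\theta$, this gives
$$G(\theta)\ge\gamma\sin\theta+\tfrac34(1-\gamma)\sin\theta\ge\sqrt\gamma\,\sin\theta .$$
Now write $G=G(\theta_a)$. From $(aG-\gamma\eta\ell_a)^2\ge0$, $\sin\theta_a=\eta/|\kappa+a|$ and $\ell_a^2\le\ell_a$, we obtain
$$a^2G-\gamma\eta\,a\ell_a\ge\frac{a^2G^2-\gamma^2\eta^2\ell_a^2}{2G}\ge\frac{\gamma\eta^2}{2G}\,h(a),\qquad h(a)=\frac{a^2}{|\kappa+a|^2}-\gamma\ell_a .$$

With $z=1/a$, the sign of $h(a)$ is the sign of $1+\kappa_*z-\gamma|1+\kappa z|^2$. This is a strictly concave quadratic that is positive at $z=0$. So there is an $a_c>0$ such that $h$ is negative below $a_c$ and positive above it.

The angle $\theta_a$ decreases with $a$, so $1/G(\theta_a)$ increases. It follows that $h(a)/G(\theta_a)\ge h(a)/G(\theta_{a_c})$ for all $a>0$. Summing over modes and using (2.2),
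$$\operatorname{Im}\Xi\ge\frac{\gamma\eta^2}{2P\,G(\theta_{a_c})}\sum_ih(a_i)=\frac{\gamma^2\eta^2\,\big[P-\min(P,D)\big]}{2P\,G(\theta_{a_c})}\ge0 .$$
This proves (5.1).

### B. The Test Loss

Take $t=1$. The function $\pi(s)=\int_0^1\Pi(s+s')\psi(s')\,ds'$ is nonincreasing, and $V_a=\int_0^1\pi\psi$. Inserting (5.1) and $\bar\Pi\ge\kappa_*$ into (4.5) gives
$$\dot V_a\ge\frac14V_a-2\int_0^1\pi\,L_{\kappa_*}\psi .$$
We apply the Lemma to each term of (4.4), with the constant function $g=\kappa_*$. The last integral is then at most $\kappa_*V_a/2$. Restoring $t$ and combining with (4.3), we have the following result.

**Theorem 1.** *For every spectrum, every mode and all $P,t>0$,*
$$\boxed{\;\frac{\partial\log V_a(t)}{\partial\log P}\le\kappa_*t-\frac14 .\;}\tag{5.2}$$
*Consequently, for every teacher and noise level, $\partial_PR_P(t)<0$ whenever $\kappa_*t<1/4$, or equivalently whenever*
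$$P>\sum_i\frac{4ta_i}{1+4ta_i}.$$
*In particular, the test loss is strictly decreasing on $P\ge D$ at every time $t>0$.*

For a power law spectrum $a_i=i^{-\alpha}$ with $\alpha>1$, the sum is $O(t^{1/\alpha})$ uniformly in $D$. More data then helps at least until $t$ is of order $P^\alpha$.

The threshold $P=D$ cannot be lowered. For $\Sigma=I$ and $P<D$, we have $V_0(\infty)=P/(D-P)$, which increases with $P$.

The constant $1/4$ in (5.2) is also optimal. For $\Sigma=I$ and $P=D$, Equation (3.1) gives, in terms of modified Bessel functions,
$$\Pi(u)=\frac{e^{-2u}I_1(2u)}{u},\qquad\frac{\dot\Pi(u)}{\Pi(u)}=u\Big(\frac{I_0(2u)}{I_1(2u)}-1\Big)\xrightarrow[u\to\infty]{}\frac14 .$$
Here $V_0(t)\to\infty$, while any bounded range of $u$ contributes a bounded amount to $V_0$ and $\dot V_0$. Hence $\dot V_0/V_0\to1/4$.

## VI. Application II: The Sharp Onset Time

Let $u_*=1.2564\ldots$ be the positive root of $e^u=1+2u$. The function
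$$\Lambda(b)=\frac{(1-e^{-b})^2}{b}$$
increases for $b<u_*$ and decreases for $b>u_*$. We again take $t=1$.

### A. Label Noise Term

Suppose that $b\le u_*$. Let $\Delta(u)=\min(u,2-u)$, so that $V_0=\int_0^2\Delta(u)\Pi(u)\,du$. By (3.1),
$$\dot V_0=\sum_{n\ge1}\frac{b^n}{n!}\int_0^2\Delta(u)\,(n-bu)\,e^{-bu}u^{n-1}f^{*n}(u)\,du .\tag{6.1}$$
We show that each integral is nonnegative. We will use that $(n-bu)k(u)\ge(n-bu)k(n/b)$ for any nonincreasing function $k$.

For $n=1$, take $k=f$. The integral is at least
$$f(1/b)\int_0^2\Delta(u)(1-bu)e^{-bu}\,du=f(1/b)\,\Lambda'(b)\ge0 .$$

For $n=2$, take
$$k(u)=\frac{e^{-bu}f^{*2}(u)}{u}=e^{-bu}\int_0^1f(uz)f(u-uz)\,dz,$$
which is nonincreasing. The integral is at least
$$k(2/b)\int_0^2\Delta(u)\,u^2(2-bu)\,du=k(2/b)\Big(\frac73-\frac{3b}2\Big)>0 .$$

For $n\ge3$, the integrand is positive because $bu\le2u_*<3$. Therefore $\dot V_0>0$.

### B. Signal Terms

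We next compare every other mode with label noise. We claim that, for $b\le4/3$,
$$2r_a\dot r_a+\dot V_a\ge r_a^2\,\dot V_0 .\tag{6.2}$$

Write $M=M_{\bar\Pi}$. The bias contributes $2r_a\dot r_a=2\psi(0)M\psi(0)$. By (4.4) and (4.5), the left side of (6.2) equals $\sum_{m,n\ge0}\psi_m\psi_nJ_{mn}$, where $\phi_m(s)=s^m$ and
$$\begin{aligned}J_{mn}={}&\phi_n(0)M\phi_m(0)+\phi_m(0)M\phi_n(0)+\iint\dot\Pi(s+s')\,\phi_m(s)\phi_n(s')\\&+\iint\Pi(s+s')\big[M\phi_m(s)\,\phi_n(s')+\phi_m(s)\,M\phi_n(s')\big].\end{aligned}$$
Since $J_{00}=\dot V_0$ and $\psi_0=r_a(1)$, it suffices to show that all other $J_{mn}$ are nonnegative.

In (4.2) we have $\Pi(u-z)\ge\Pi(u)$, which gives $\dot\Pi(u)\ge\Pi(u)\big(1-\int_0^u\bar\Pi\big)$. Because $\bar\Pi$ is nonincreasing,
$$\dot\Pi(s+s')\ge\Pi(s+s')\Big(1-\int_0^s\bar\Pi-\int_0^{s'}\bar\Pi\Big).$$
Put $Q_{mn}=\iint\Pi(s+s')\phi_m(s)\phi_n(s')$. The two double integrals in $J_{mn}$ then add up to at least
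$$Q_{mn}-\iint\Pi(s+s')\big[L_{\bar\Pi}\phi_m(s)\,\phi_n(s')+\phi_m(s)\,L_{\bar\Pi}\phi_n(s')\big].$$
Applying the Lemma in each variable, with $\bar g=b$, bounds this below by
$$\Big(1-\frac b{m+2}-\frac b{n+2}\Big)Q_{mn}.$$
For $b\le4/3$, this is nonnegative whenever $m+n\ge2$. The first two terms of $J_{mn}$ are always nonnegative.

For the remaining coefficient $J_{10}=J_{01}$, we keep the bias term:
$$M\phi_1(0)=\int_0^1(1-s)\bar\Pi(s)\,ds\ge\int_0^1s\,\bar\Pi(s)\,ds\ge Q_{10}.$$
The first inequality holds because $\bar\Pi$ is nonincreasing. The second holds because $\int_0^1\Pi(s+s')\,ds'\le\bar\Pi(s)$. Thus $J_{10}\ge(2-5b/6)Q_{10}\ge0$, which proves (6.2).

Since $u_*<4/3$ and $r_a>0$, the loss of every mode strictly decreases with $P$ when $b\le u_*$.

### C. Optimality

Fix $b>u_*$. Take pure label noise, $\Sigma=\varepsilon I_D$ and $P=\varepsilon D/b$. Then $f(u)=\varepsilon e^{-\varepsilon u}$ and $f^{*n}(u)\le\varepsilon^nu^{n-1}/(n-1)!$. Equation (6.1) becomes
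$$\dot V_0=\varepsilon\,b\,\Lambda'(b)+O(\varepsilon^2),$$
which is negative for small $\varepsilon$. Restoring $t$, we have proved our main result.

**Theorem 2.** *For every spectrum, teacher and noise level,*
$$\boxed{\;0<t\le u_*\frac{P}{\operatorname{Tr}\Sigma}\quad\Longrightarrow\quad\partial_PR_P(t)<0 .\;}$$
*For every $u>u_*$, there is a problem with $t\operatorname{Tr}\Sigma/P=u$ in which $\partial_PR_P(t)>0$.*

In these units, the earliest double descent comes from nearly orthogonal samples with noisy labels. No choice of spectrum or teacher brings it forward.

## VII. Random Features and SGD Noise

### A. Random Features

Consider the model $x^\top Fv$ with fixed $F\in\mathbb R^{D\times N}$ and trainable $v$. Given $F$, the features $F^\top x$ are Gaussian with covariance $C=F^\top\Sigma F$. The label is a linear function of these features plus independent Gaussian noise, which includes the part of the teacher that the model cannot represent.

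This is the setting of Section II with $C$ in place of $\Sigma$. Theorems 1 and 2 therefore apply to the data-averaged loss for every $F$, whatever ensemble it is drawn from. In particular, more data helps at all times once $P\ge\min(N,D)$. For the Gaussian features of [12], $\operatorname{Tr}C/\operatorname{Tr}\Sigma\to1$, so the window of Theorem 2 does not depend on the width.

### B. SGD Kernel Term

The reduced model of SGD in [12, Section III], which follows [17], adds a Volterra term to the loss. Let $\chi$ be the learning rate divided by the batch size, and put $c=\chi\operatorname{Tr}\Sigma/2$. The stable range is $0<c<1$.

We take Laplace transforms in the variable $2t$. By [12, Section V], the test and train kernels, divided by $\operatorname{Tr}\Sigma$, have transforms
$$\beta\qquad\text{and}\qquad1-\frac{\lambda(1-\beta)}{\kappa}.$$
The normalized test kernel is thus the density of the busy period.

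For pure label noise of unit variance, the forcing term of the training loss has transform $1/\kappa$. Solving the Volterra equation gives
$$R^{\rm SGD}_P(t)=1+V_0(t)+U(2t),\qquad\hat U=\frac{c\beta}{\lambda(1-c\beta)+(1-c)\,b\,(1-\beta)} .$$
By (3.1) and the Neumann series for this Volterra equation, the loss is continuously differentiable in $b$ up to $b=0$. At $b=0$ we have $\beta=\hat f$ and $\partial_b\beta=(1-\hat f)\hat f'$, so
$$\partial_b\hat U=\frac{c(1-\hat f)}{(1-c\hat f)^2}\left[\frac{\hat f'}{\lambda}-\frac{(1-c)\hat f}{\lambda^2}\right].\tag{7.1}$$

For an integer $k$, let $\Sigma$ have one eigenvalue $k$ for every $k^2$ eigenvalues $1/k$. Then
$$f(u)=\tfrac12\big(ke^{-ku}+k^{-1}e^{-u/k}\big).$$
Fix $t$ and let $k\to\infty$. We have $\int_0^{2t}uf(u)\,du\to0$, and $f^{*n}$ converges weakly on $[0,2t]$ to $2^{-n}\delta_0$.

The prefactor in (7.1) is a power series in $\hat f$ with absolutely summable coefficients. It is therefore the transform of a signed measure whose total variation is bounded independently of $k$.

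The term $\hat f'/\lambda$ is the transform of $v\mapsto-\int_0^vuf(u)\,du$, so its contribution vanishes in the limit. So does $\partial_bV_0(t)$ at $b=0$, which lies between $0$ and $\int_0^{2t}uf(u)\,du$. In the remaining term, $1/\lambda^2$ is the transform of the continuous function $v\mapsto v$, so we may replace $\hat f$ by $1/2$ in the limit. This gives
$$\lim_{k\to\infty}\partial_bR_P^{\rm SGD}(t)\Big|_{b=0}=-\frac{2t\,c(1-c)}{(2-c)^2}<0 .$$

**Theorem 3.** *For every $c\in(0,1)$ and $t>0$, there is a spectrum for which, with pure label noise and $\chi=2c/\operatorname{Tr}\Sigma$, the loss $R_P^{\rm SGD}(t)$ is strictly increasing in $P$ for all sufficiently large $P$.*

In this example, the many weak modes partly memorize the training labels, and they do so faster on a smaller dataset. This lowers the training loss, and with it the gradient noise that SGD injects into the strong modes.

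## VIII. Conclusion

The $S$-transform of a finite dataset acts on gradient flow as a random change of time. This representation shows that, at time $t$, the test loss can increase with $P$ only in the range
$$P\le\min\Big\{\frac{t\operatorname{Tr}\Sigma}{u_*},\ \sum_i\frac{4ta_i}{1+4ta_i}\Big\},$$
for every teacher and noise level. The first constant is optimal, and neither bound extends to SGD at a fixed positive temperature.

Two questions remain open. First, we have not determined the best constant in the condition $\kappa_*t<1/4$. It lies between $1/4$ and $u_*$, since $\kappa_*=b-\varepsilon$ in the example of Section VI.C. Second, our theorems concern the deterministic equivalent. We do not know whether they hold exactly, sample by sample, for Gaussian data in finite dimension.
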